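# LP-based policies for Bayesian bandits with an unknown prior: the exact rate of asymptotic optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bayesian bandit with $N$ arms, of which $\alpha N$ are activated at each of $T\ge3$ epochs, when the prior of the arm means is unknown. For Gaussian rewards we construct an index policy that uses no prior information and converges to the linear programming (LP) bound of the true prior. Over priors with exponential tails, its gap to the Bayes-optimal policy is at most $N^{-1/(T-1)}$ up to logarithmic factors, and we prove that no policy achieves a better exponent. With a known prior the gap is $\mathcal O(1/N)$. The exponent $1/(T-1)$ is also exact when the means are fixed and the benchmark is the best policy that knows them up to a permutation. For general signals, we show that the prior can always be dispensed with if and only if it is identifiable from one signal. For Bernoulli rewards, every policy loses a constant on some prior.

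## 1. Introduction

This paper is about finite horizon bandits with many arms and Bayesian learning. Each of $N$ arms has a hidden quality. At each of $T$ epochs the decision maker activates $\alpha N$ arms and observes a noisy signal from each. When the qualities come from a known prior, this is a Markovian bandit whose states are posterior distributions. A linear program then gives an upper bound on the value, and policies that attain it as $N$ grows. Applicant screening and dynamic assortment are standard examples [3].

The prior is rarely known. Gast, Gaujal and Yan [7, Section 7.2] ran their LP-index and LP-update policies on applicant screening with a wrong prior, and both converged to values below the LP bound. With many arms, one may hope to repair this by learning the prior during the same run. The difficulty is timing. The decision at epoch $1$ must anticipate up to $T-1$ observations of an arm, when no arm has yet been observed twice. We determine when this is possible and, for Gaussian rewards, what it costs.

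### Literature review

For a known model with finitely many states, LP-based policies are asymptotically optimal [9], with a gap per arm of $\mathcal O(1/\sqrt N)$ [3]. Under non-degeneracy the gap is $\mathcal O(1/N)$ [19], and can be made exponentially small [7]. Gaussian approximation gives $\tilde{\mathcal O}(1/N)$ on degenerate models with a unique LP solution [18]. Unknown kernels have been learned from samples in finite average-reward models [17]. In our problem the transitions that matter have not been sampled when the decision is due. Sensitivity bounds in the total variation between priors [15] do not apply either, because an arbitrary prior cannot be estimated in that distance from noisy signals.

Learning a prior from parallel problems is the empirical Bayes idea of Robbins [12, 13]. For estimating Gaussian means with light-tailed priors, it costs $1/N$ per coordinate up to logarithms [10, 11]. Adusumilli, Gu and Tao [1] study empirical Bayes methods for data from adaptive experiments, whereas we must choose the sampling itself. The closest work is that of Coey and Hung [5]. They show that the regret of a *one-shot* selection is the square of the error on the prior, which gives $1/N$ for parametric priors. Our Theorem 4 is a sequential version of that observation. We know of no earlier minimax rate for the sequential problem with a nonparametric prior.

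We borrow several tools. The LP indices are those of [3, 7], and monotonicity arguments like that of Lemma 2 are classical in bandit theory [2]. Oscillating perturbations are standard in lower bounds for deconvolution [4, 6]. Comparisons between permuted and independent means appear in [8, 16].

### Summary of contributions

i) For Gaussian rewards, the LP-index policy of the true prior has gap $\mathcal O(1/N)$. No non-degeneracy condition on the LP is needed.

ii) A policy that is given no prior has gap $\tilde{\mathcal O}(N^{-1/(T-1)})$ for priors with exponential tails. For fixed means, it is equally close to the best policy that knows the means up to a permutation.

iii) Our main result, Theorem 8, is that the exponent $1/(T-1)$ cannot be improved in either setting. The lower bound covers all policies, including those that re-estimate the prior and re-solve the LP at every epoch. Thus for $T\ge4$, not knowing the prior costs more in the worst case than the $1/\sqrt N$ of the central limit theorem.

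iv) For general Bayesian bandits we give a necessary and sufficient condition for asymptotic optimality without the prior. Bernoulli signals violate it.

### Outline

Section 2 describes the model and the policies. Section 3 studies the LP indices. Sections 4 and 5 give the upper and lower bounds. Section 6 treats general signals, and Section 7 concludes.

## 2. Model description

### 2.1 The Gaussian bandit

Fix $T\ge3$ and $\alpha\in(0,1)$, let $K:=T-1$, and assume that $\alpha N$ is an integer. Arm $n$ has a mean $\theta_n$ and a *tape* $X_{n,1},\dots,X_{n,T}$. Given the means, all tape entries are independent, with $X_{n,j}\sim\mathcal N(\theta_n,1)$. The $j$th activation of the arm pays and reveals $X_{n,j}$. A passive arm pays and reveals nothing.

We write $S_k$ for the sum of the first $k$ entries of a tape. An arm activated $k$ times is in state $(k,S_k)$, and $\varnothing:=(0,0)$ is the *fresh* state. At each epoch $t=0,\dots,K$, a policy activates exactly $\alpha N$ distinct arms, using past observations and independent randomness.

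We measure the expected total reward per arm in two settings.

* **Bayesian.** The means are i.i.d. with law $\mu$. The value of $\pi$ is $V^N_\pi(\mu)$.
* **Frequentist.** A fixed list $\vartheta\in\mathbb R^N$, with empirical distribution $\mu_\vartheta$, is assigned to the arms in uniformly random order. The value is $V^N_\pi(\vartheta)$. If $\pi$ treats the arms symmetrically, this is also its value under every fixed assignment.

In both settings $V^N_{\rm opt}:=\sup_\pi V^N_\pi$, so the benchmark knows $\mu$ or $\vartheta$.

Let $\mathcal P(B)$ be the set of priors with $\int e^{|\theta|}d\mu\le B$, and let $\mathcal P(B,v)$ be its subset with variance at least $v>0$. Both sets are weakly compact. Until Section 6, every prior lies in some $\mathcal P(B)$.

### 2.2 LP relaxation and LP indices

A single-arm policy $\sigma$, with actions $A_t\in\{0,1\}$, is *feasible* for $\mu$ if $\mathbb P_\mu(A_t=1)=\alpha$ for all $t$. The LP bound $V_{\rm rel}(\mu)$ is the largest expected reward $\mathrm{val}_\mu(\sigma)$ of a feasible policy.

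The posterior in state $(k,x)$ is proportional to $e^{\theta x-k\theta^2/2}\mu(d\theta)$. Let $m(k,x)$ be its mean, and let $P\varphi(k,x)$ be the expectation of $\varphi$ after one more activation. Given prices $\gamma\in\mathbb R^T$, set $H_T=0$ and define, on states with $k\le t$,
$$Q_t=m-\gamma_t+PH_{t+1},\qquad H_t=\max(Q_t,H_{t+1}),\qquad I_t=Q_t-H_{t+1}.\tag{1}$$
We call $I_t$ the *index*, and write $I_t^{\mu,\gamma}$ when needed. Let $D_\mu(\gamma):=H_0(\varnothing)+\alpha\sum_t\gamma_t$.

The *loss* of action $a$ in state $s$ is $\ell_t:=I_t(s)^+-aI_t(s)\ge0$. If an activation moves an arm from $s$ to $s'$ with reward $X$, let $\xi_t:=X+H_{t+1}(s')-(m+PH_{t+1})(s)$. By (1),
$$A_t(X-\gamma_t)+H_{t+1}(s_{t+1})-H_t(s_t)=-\ell_t+A_t\xi_t .$$
Let $\mathcal L$ and $\mathcal M$ be the sums of $\ell_t$ and of $A_t\xi_t$ over all arms and epochs, divided by $N$. On every path,
$$\text{total reward}/N=D_\mu(\gamma)-\mathcal L+\mathcal M.\tag{2}$$
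Under the prior $\mu$ the terms $A_t\xi_t$ are centered. Hence
$$V^N_\pi(\mu)=D_\mu(\gamma)-\mathbb E_\mu\mathcal L,\qquad \mathrm{val}_\mu(\sigma)=D_\mu(\gamma)+\sum_t\gamma_t\big(\mathbb P_\mu(A_t=1)-\alpha\big)-\mathbb E_\mu\sum_t\ell_t.\tag{3}$$

Identify $\sigma$ with the conditional probabilities of its action sequences given the tape. These form a convex weak-\* compact set, on which the value and the activation probabilities are linear and continuous. Since $(\alpha,\dots,\alpha)$ is interior to $[0,1]^T$, Lagrangian duality gives $V_{\rm rel}(\mu)=\min_\gamma D_\mu(\gamma)$, with both optima attained.

We call $(\mu,\gamma)$ an *optimal pair* if $\gamma$ is a minimizer. By (3), $V^N_{\rm opt}(\mu)\le V_{\rm rel}(\mu)$, and an optimal $\sigma$ has zero loss for an optimal pair.

### 2.3 Policies

Each arm receives an independent uniform label in $[0,1]$. The *LP-index policy* of a prior $\nu$, written $\mathrm{LP}(\nu)$, takes an optimal pair $(\nu,\gamma)$ and activates the $\alpha N$ arms of largest index. Ties go to the smaller label. At epoch $0$ all arms are tied, so $\nu$ is not needed until epoch $1$. This allows the following policy.

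> **Algorithm 1: the prior-free policy $\hat\pi$.**
> 1. At epoch $0$, activate the $\alpha N$ arms of smallest label. Let $\hat F$ be the empirical distribution function of their rewards.
> 2. Let $F_\nu$ be the distribution function of $S_1$ under $\nu$. Select measurably a prior $\nu$ that minimizes $\int e^{|\theta|}d\nu$ subject to $\|F_\nu-\hat F\|_\infty\le\eta_N:=\log N/\sqrt N$.
> 3. Follow $\mathrm{LP}(\nu)$ from epoch $1$ on. If step 2 is infeasible, use $\nu=\mathcal N(0,1)$.

This policy treats the arms symmetrically and uses neither $B$ nor $v$.

### 2.4 Notation convention

The positive constants $c,C$ may change from line to line. In Sections 3 and 4 they depend only on $\alpha,T,B,v$.

Let $f_k$ be the density of $S_k$ under $\mu$, and let $g_k:=f_k\,m(k,\cdot)$. We set $f_0=1$ and $g_0=\int g_1$. These functions are linear in $\mu$, so they are also defined for signed measures. Differentiating the Gaussian density gives Tweedie's formula
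$$g_k(x)=f_k'(x)+(x/k)f_k(x).\tag{4}$$

Given $S_{k+1}=y$, the variable $S_k$ is $\mathcal N\big(\frac{ky}{k+1},\frac k{k+1}\big)$ whatever the prior. Call its density $\phi_k(x|y)$, and put
$$\mathcal B_k\varphi(x):=\int\phi_k(x|y)\varphi(y)\,dy,\qquad \mathcal B_0\varphi:=\int\varphi .$$
With $\|\cdot\|:=\|\cdot\|_1+\|\cdot\|_\infty$ (the absolute value when $k=0$), we have
$$f_k\,P\varphi(k,\cdot)=\mathcal B_k\big(f_{k+1}\varphi(k+1,\cdot)\big),\qquad \|\mathcal B_k\varphi\|+\|(\mathcal B_k\varphi)'\|_\infty\le C\|\varphi\|_1.\tag{5}$$

The *weighted index* is $J_t(k,x):=f_k(x)I_t(k,x)$. We compare priors through
$$d(\mu,\nu):=\max_{1\le k\le K}\big(\|f_k^\mu-f_k^\nu\|+\|g_k^\mu-g_k^\nu\|\big),$$
and $d_-(\mu,\nu)$ denotes the same maximum over $k\le K-1$.

## 3. Structure and stability of the LP indices

This section shows that the optimal single-arm policy is given by thresholds, and that it depends on the prior in a Lipschitz way. The proofs are in Section 3.3.

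### 3.1 Dependence on the prior and the prices

**Lemma 1.** *Let $\mu,\nu\in\mathcal P(B)$ and $|\gamma|\le C$.*

*(a) For all $\gamma'$ and $k\le t$,*
$$\|J_t^{\mu,\gamma}(k,\cdot)-J_t^{\nu,\gamma'}(k,\cdot)\|\le C\big(d(\mu,\nu)+\max_{u\ge t}|\gamma_u-\gamma'_u|\big).$$
*The same bound holds for $f_kH_t(k,\cdot)$. If $k<t$, then $d$ can be replaced by $d_-$.*

*(b) There is $\gamma'$ with $I_t^{\nu,\gamma'}(\varnothing)=I_t^{\mu,\gamma}(\varnothing)$ for all $t$, such that $|\gamma'_0-\gamma_0|\le Cd$ and $|\gamma'_t-\gamma_t|\le Cd_-$ for $t\ge1$.*

Part (b) matters because the fresh state has positive probability. An error in its index would cause a first-order loss.

### 3.2 Threshold policies

A *threshold policy* draws a starting epoch in $\{0,\dots,K,\infty\}$ from a law $p$, and first activates the arm at that epoch. At each later epoch $t$, it activates the arm in state $(k,x)$ if and only if $x>b_{t,k}$.

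**Lemma 2.** *(a) For all $\mu,\gamma$ and $1\le k\le t$, the function $I_t(k,\cdot)$ is nondecreasing.*

*(b) There is a constant $R$ such that, for every optimal pair with $\mu\in\mathcal P(B,v)$, we have $|\gamma|\le C$, and $I_t(k,\cdot)$ has a unique zero $b_{t,k}\in[1-R,R-1]$. Its difference quotients on $[-R,R]$ lie in $[c,C]$.*

*(c) For such a pair, every optimal $\sigma$ is a threshold policy with thresholds $b_{t,k}$. Under $\sigma$, for $a\in\{0,1\}$, $k\ge1$ and $0\le h\le1$,*
$$\mathbb P_\mu\big(A_t=a,\ |I_t(s_t)|\le h\big)\ge ch,\qquad \mathbb P_\mu\big(|I_t(k,S_k)|\le h\big)\le Ch.\tag{6}$$

The first bound in (6) says that nearly indifferent arms exist on both sides at every epoch. It plays the role of the non-degeneracy condition of [7, 19], but here it holds automatically.

**Lemma 3.** *Let $(\mu,\gamma)$ and $(\nu,\gamma')$ be optimal pairs with $\mu,\nu\in\mathcal P(B,v)$. Then $|\gamma-\gamma'|\le Cd(\mu,\nu)$. Their indices differ by at most $Cd(\mu,\nu)$ at $\varnothing$ and on $|x|\le R$.*

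### 3.3 Proof of results in Section 3

#### 3.3.1 Proof of Lemma 1

By (1) and (5),
$$f_kQ_t=g_k-\gamma_tf_k+\mathcal B_k\big(f_{k+1}H_{t+1}(k+1,\cdot)\big),\qquad f_kH_t=\max(f_kQ_t,f_kH_{t+1}).$$
Backward induction gives (a). Starting from $(t,k)$, the recursion involves $f_j,g_j$ only for $j\le k+K-t$, which gives the statement on $d_-$.

For (b), note that $I_t(\varnothing)+\gamma_t$ depends only on the prior and on $\gamma_{t+1},\dots,\gamma_K$. Solve for $\gamma'_K,\dots,\gamma'_0$ in this order, and apply (a) at each step. ∎

#### 3.3.2 Proof of Lemma 2

*Monotonicity.* Let $G$ be the convolution of $\varphi(k+1,\cdot)$ with the standard normal density. Then $P\varphi(k,x)=\mathbb E[G(x+\theta)\mid k,x]$, whose derivative in $x$ is
$$\mathbb E[G'(x+\theta)\mid k,x]+\mathrm{Cov}\big(\theta,G(x+\theta)\mid k,x\big).$$
This is nonnegative if $\varphi(k+1,\cdot)$ is nondecreasing, and positive if it is also nonconstant. Moreover $\partial_xm$ is the posterior variance.

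Put $Q_T:=0$. Then $H_t=\max_{u\ge t}Q_u=\sum_{j\ge t}I_j^+$, and so $I_t=\min_{u>t}(Q_t-Q_u)$, where
$$Q_t-Q_u=\gamma_u-\gamma_t+P\sum_{j=t+1}^uI_j^+\quad(u\le K),\qquad Q_t-Q_T=m-\gamma_t+P\sum_{j=t+1}^KI_j^+.\tag{7}$$
We have $I_K=m-\gamma_K$. By backward induction, both $I_t$ and $I_t-PI_{t+1}^+$ are nondecreasing for $t<K$. This proves (a).

*Existence of zeros.* Take an optimal pair, and let $\theta_-<\theta_+$ be the possibly infinite endpoints of the support of $\mu$. We claim that $\theta_-<\gamma_t<\theta_+$ for all $t$.

An additional observation can be ignored, so $PH_{t+1}\ge H_{t+1}$ and $I_t\ge m-\gamma_t$. If $\gamma_t\le\theta_-$, then $I_t>0$ everywhere. A zero-loss policy would then have $\mathbb P_\mu(A_t=1)=1$, which is infeasible.

Next suppose that $\Gamma:=\max_u\gamma_u\ge\theta_+$, and let $t$ be the last epoch with $\gamma_t=\Gamma$. We have $I_K<\Gamma-\gamma_K$, and (7) gives $I_u\le\gamma_{u+1}-\gamma_u+PI_{u+1}^+$. Since $\Gamma-\gamma_{u+1}>0$ for $t\le u<K$, induction gives $I_u<\Gamma-\gamma_u$ for all $u\ge t$. So $I_t<0$ everywhere, which is again infeasible. The claim follows.

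As $x\to+\infty$ we have $m\to\theta_+$, so $I_t$ is eventually positive. As $x\to-\infty$,
$$I_t\le Q_t\le m-\gamma_t+\sum_{u>t}\mathbb E[(\theta-\gamma_u)^+\mid k,x]\longrightarrow\theta_--\gamma_t<0.$$
Thus every $I_t(k,\cdot)$ changes sign. In particular $I_{t+1}^+$ is nonconstant, so $\partial_xPI_{t+1}^+>0$. Hence every $I_t(k,\cdot)$ is strictly increasing.

*Uniformity.* Policies that ignore the rewards show that $D_\mu(\gamma)\ge\sum_t[(g_0-\gamma_t)^++\alpha\gamma_t]$. Since $D_\mu(0)\le C$, optimal prices are bounded.

On $\mathcal P(B)$, the functions $f_k,g_k$ and their derivatives depend continuously on $\mu$, locally uniformly in $x$. Bounding the Gaussian density by $Ce^{-|x-k\theta|/(2k)}$ gives
$$f_k(x)+|g_k(x)|\le Ce^{-|x|/(2k)}.\tag{8}$$
So weak convergence implies convergence in $d$. By Lemma 1, $D$ is jointly continuous, and the optimal pairs with $\mu\in\mathcal P(B,v)$ form a compact set. The zeros are continuous on this set, hence bounded, which defines $R$.

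By (5) and Lemma 1, the positive functions $\partial_xm$ and $\partial_xPI_{t+1}^+=\partial_x(\mathcal B_kJ_{t+1}^+/f_k)$ are jointly continuous in $(\mu,\gamma,x)$. They are therefore at least $c$ for $|x|\le R$. The derivatives of all the $Q_u$ are bounded there for the same reason. This proves (b).

*Part (c).* An optimal $\sigma$ has zero loss and $S_k$ has a density, so $\sigma$ is almost surely a threshold policy. At $t=0$ both actions are used, so $I_0(\varnothing)=0$ and the first bound in (6) is clear. For $t\ge1$, the state $(t,x)$ occurs at epoch $t$ with density
$$\alpha f_t(x)\,\mathbb P(S_j>b_{j,j}\text{ for }1\le j<t\mid S_t=x)\ge c\qquad(|x|\le R).\tag{9}$$
Both bounds in (6) now follow from (b). ∎

#### 3.3.3 Proof of Lemma 3

We first show that $D_\mu(\gamma+\Delta)-D_\mu(\gamma)\ge c|\Delta|^2$ for bounded $\Delta$. Let $\sigma$ be optimal for $\mu$. By (3), the left side is the expected loss of $\sigma$ at the prices $\gamma+\Delta$.

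Choose $t$ maximizing $5^t|\Delta_t|$. Then $|\Delta_t|\ge c|\Delta|$ and $\sum_{u>t}|\Delta_u|\le|\Delta_t|/4$. Since $H_{t+1}$ is $1$-Lipschitz in each price, $I_t$ moves by $-\Delta_t$ up to an error of $|\Delta_t|/2$. If $\Delta_t>0$, an active arm with $|I_t|\le\Delta_t/4$ now loses at least $\Delta_t/4$. If $\Delta_t<0$, the same holds for passive arms. The bound follows from (6).

We may assume that $d=d(\mu,\nu)$ is small. Lemma 1(b) gives $\gamma''$, with $|\gamma''-\gamma'|\le Cd$, such that $(\mu,\gamma'')$ and $(\nu,\gamma')$ have the same fresh indices. Run an optimal policy $\sigma'$ for $\nu$ under the prior $\mu$, and measure its loss with $(\mu,\gamma'')$.

There is no loss in the fresh state. Elsewhere, by Lemmas 1 and 2, a loss occurs only within distance $Cd$ of a threshold of $\sigma'$, and it is at most $Cd$. The expected loss is thus at most $Cd^2$. The activation probabilities of $\sigma'$ are within $d$ of $\alpha$, because $S_K$ is sufficient for the first $K$ rewards.

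Write (3) for $\sigma'$ at the prices $\gamma$ and $\gamma''$, and subtract. This gives
$$c|\gamma''-\gamma|^2\le D_\mu(\gamma'')-D_\mu(\gamma)\le Cd\,|\gamma''-\gamma|+Cd^2 .$$
Hence $|\gamma''-\gamma|\le Cd$, and so $|\gamma'-\gamma|\le Cd$. The statement on indices follows from Lemma 1(a), since $f_k\ge c$ on $[-R,R]$. ∎

## 4. A hierarchy of convergence rates

We first bound the cost of planning with a given prior, right or wrong. We then bound the error of the prior fitted by Algorithm 1. The proofs are in Section 4.3.

### 4.1 Known prior and wrong prior

**Theorem 4.** *For all $\mu,\nu\in\mathcal P(B,v)$,*
$$V_{\rm rel}(\mu)-V^N_{\mathrm{LP}(\nu)}(\mu)\le C\big(d(\mu,\nu)^2+1/N\big).$$
*In particular, $0\le V_{\rm rel}(\mu)-V^N_{\rm opt}(\mu)\le C/N$.*

### 4.2 Unknown prior

The next lemma measures how well one reward per arm predicts $K$ rewards. Its first part is a form of the classical Hölder stability of the backward heat equation.

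**Lemma 5.** *If $\mu,\nu\in\mathcal P(B)$ and $\|F_\mu-F_\nu\|_\infty\le\eta\le1/3$, then $d(\mu,\nu)\le C\eta^{1/K}\log^4(1/\eta)$. If both priors are supported on a fixed interval $[-M,M]$, then $d(\mu,\nu)\le\eta^{1-o(1)}$ as $\eta\to0$.*

**Theorem 6.** *For every prior $\mu\in\mathcal P(B,v)$, and every list $\vartheta$ with $\mu_\vartheta\in\mathcal P(B,v)$,*
$$V_{\rm rel}(\mu)-V^N_{\hat\pi}(\mu)\le\frac{C\log^9N}{N^{1/(T-1)}},\qquad V^N_{\rm opt}(\vartheta)-V^N_{\hat\pi}(\vartheta)\le\frac{C\log^9N}{N^{1/(T-1)}}.$$
*If $\mu$ is supported on $[-M,M]$ and Algorithm 1 is restricted to such priors, the first bound improves to $N^{-1+o(1)}$.*

The second bound assumes no randomness in the means. On each instance, $\hat\pi$ asymptotically matches every symmetric bandit algorithm, even one tuned to that instance.

### 4.3 Proof of results in Section 4

#### 4.3.1 Proof of Theorem 4

Fix an optimal pair $(\mu,\gamma)$ and an optimal threshold policy. In the *ideal system*, every arm follows this policy on its own tape and ignores the budget. Its starting epoch is the quantile of $p$ at its label, so smaller labels start earlier. Bars denote ideal states and actions.

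Consider the events
$$\{\bar A_t=1\},\qquad\{I_t(\bar s_t)\in U\},\qquad\{S_k\in U\},\qquad\{\bar A_0=1,\ S_1\in U\},$$
over all $t,k$ and all intervals $U$. Let $Z$ be the largest difference between the fraction of arms that satisfy one of these events and its probability under $\mu$. The Dvoretzky–Kiefer–Wolfowitz inequality holds for independent variables that need not be identically distributed, with their average law as reference [14, Chapter 25]. It gives
$$\mathbb P(Z>z)\le Ce^{-cNz^2}.\tag{10}$$

**Claim.** *Suppose the real system ranks arms by functions $\hat I_t$, which may depend on the data, with ties broken by label. Suppose they are nondecreasing in $x$, and within $\delta$ of $I_t$ at $\varnothing$ and on $|x|\le R$. If $\delta+Z\le c$, then $\mathcal L\le C(\delta+Z)^2$.*

By Lemma 2, $|I_t(k,\pm R)|\ge h_0$ for a constant $h_0\in(0,1)$. Monotonicity then gives, in every state and for $|h|<h_0$,
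$$I_t\le h\ \Rightarrow\ \hat I_t\le h+\delta,\qquad I_t\ge h\ \Rightarrow\ \hat I_t\ge h-\delta.\tag{11}$$
Let $e_t$ be the fraction of arms whose real and ideal actions have differed before epoch $t$. We show by induction that $e_t\le C(\delta+Z)$, starting from $e_0=0$.

Take $h:=2(e_t+Z)/c$, with the constant $c$ of (6). The real fraction of arms with $I_t>h$ is at most $\alpha-ch+Z+e_t<\alpha$. Likewise, the fraction with $I_t<-h$ is below $1-\alpha$. By (11), the $\alpha N$th largest value of $\hat I_t$ lies in $[-h-\delta,h+\delta]$. With $r:=2h+2\delta$, every arm with $I_t\ge r$ is therefore active, and every arm with $I_t\le-r$ is passive.

Consider now the arms that have agreed with the ideal system so far. A non-fresh arm can disagree at epoch $t$ only if $|I_t|<r$. By (6), such arms form a fraction at most $C(r+Z)$.

Among the fresh arms, both systems activate an initial segment in the order of labels. Their disagreements therefore all have the same sign. The total active fractions of the two systems differ by at most $Z$, so these disagreements form a fraction at most $Z+e_t+C(r+Z)$.

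Thus $e_{t+1}\le C(e_t+\delta+Z)$, which completes the induction. Ideal arms have no loss, so the average loss at epoch $t$ is at most $re_{t+1}$. This proves the claim.

Since $|I_t(k,x)|\le C(1+\mathbb E[|\theta|\mid k,x])$, Jensen's inequality gives $\mathbb E\mathcal L^2\le C$ under every policy. An event of probability $q$ therefore contributes at most $C\sqrt q$ to $\mathbb E\mathcal L$.

For $\mathrm{LP}(\nu)$, Lemma 3 allows $\delta=Cd(\mu,\nu)$. If $\delta$ is small, the theorem follows from the claim, (10) and (3). Otherwise it follows from $\mathbb E\mathcal L\le C$. ∎

#### 4.3.2 Proof of Lemma 5

Let $L:=\log(1/\eta)$, and let $\Delta(\xi)$ be the difference of the characteristic functions of $\mu$ and $\nu$. Exponential tails give $\|F_\mu-F_\nu\|_1\le C\eta L$, so
$$|\Delta(\xi)|e^{-\xi^2/2}\le C|\xi|\eta L.\tag{12}$$
Let $\varepsilon$ be the supremum of $|\Delta(\xi)|e^{-\xi^2/2K}$ over $|\xi|\le2\sqrt{KL}$.

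The Fourier transform of $f_k^\mu-f_k^\nu$ at $\xi/k$ is $\Delta(\xi)e^{-\xi^2/2k}$. By Fourier inversion, this difference and its derivative are at most $CL(\varepsilon+\eta)$ in absolute value. Using (4) for $|x|\le4KL$ and (8) elsewhere, we get $d\le CL^3(\varepsilon+\eta)$.

Since $|\Delta|\le2$, we have $|\Delta|e^{-\xi^2/2K}\le2(|\Delta|e^{-\xi^2/2})^{1/K}$. So (12) gives $\varepsilon\le C\eta^{1/K}L$, which proves the first statement.

For priors on $[-M,M]$, take $n:=\lceil3L/\log L\rceil$. For small $\eta$, the Taylor polynomial of $\Delta$ of degree $n-1$ is within $2(2eM\sqrt{KL}/n)^n\le\eta$ of $\Delta$ on $|\xi|\le2\sqrt{KL}$. By (12), its modulus is at most $\eta e^{\mathcal O(n)}$ on $|\xi|\le\sqrt n$. By Chebyshev's bound on the growth of polynomials, it is at most $\eta e^{\mathcal O(n)}(2|\xi|/\sqrt n)^n$ elsewhere. Finally, $(2|\xi|/\sqrt n)^ne^{-\xi^2/2K}\le(4K)^{n/2}$. Hence $\varepsilon\le\eta e^{\mathcal O(n)}=\eta^{1-o(1)}$. ∎

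#### 4.3.3 Proof of Theorem 6

*Bayesian setting.* At epoch $0$ the real and ideal active sets are nested, so $\|\hat F-F_\mu\|_\infty\le2Z/\alpha$. By (10), this is at most $\eta_N$ except with probability $Ce^{-c\log^2N}$.

In that case $\mu$ is feasible in step 2. Hence $\nu\in\mathcal P(B)$ and $\|F_\mu-F_\nu\|_\infty\le2\eta_N$. For large $N$, the variance of $\nu$ is then at least $v/2$. Apply Lemma 5, then Lemma 3 and the claim on the class $\mathcal P(B,v/2)$. We obtain
$$\mathbb E\mathcal L\le CN^{-1/K}\log^9N,\tag{13}$$
or $N^{-1+o(1)}$ in the bounded case. Now use (3).

*Frequentist setting.* Take $\mu=\mu_\vartheta$, and number the arms by their position in the list. Their labels and tapes are independent, and their average law is that of one arm under $\mu$. So (10), the bound on $\mathbb E\mathcal L^2$, and (13) remain valid. By (2) and $\mathcal L\ge0$, it suffices to show that
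$$|\mathbb E\mathcal M|\le C\log^2N/\sqrt N\qquad\text{for every policy.}\tag{14}$$

Let $\mathbb P$ be the joint law of the tapes under the random assignment, and $\mathbb Q$ their law under i.i.d. means from $\mu$. Let $q_i$ be the density of a tape with mean $\vartheta_i$, and $\bar q$ the average of all the $q_i$. Let $\bar q_j$ be the average of $j$ of them, drawn without replacement.

Given the means assigned to the first $N-j$ arms, the next tape has density $\bar q_j$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{j=1}^N\mathbb E\int\frac{(\bar q_j-\bar q)^2}{\bar q}\le\sum_{j=1}^N\frac1j\int\frac{\sum_iq_i^2}{N\bar q}\le\sum_{j=1}^N\frac1j\int\max_iq_i\le C\log^2N.$$
The last step uses $|\vartheta_i|\le\log(BN)$ and $\int\max_iq_i\le1+\sqrt T\max_i|\vartheta_i|$.

Order the activations by epoch and then by arm. Under $\mathbb Q$, $N\mathcal M$ is a sum of $\alpha NT$ martingale differences. Each is a standard normal variable plus a term bounded by $C\log N$. Hence $\log\mathbb E_{\mathbb Q}e^{sN\mathcal M}\le Cs^2N\log^2N$ for all real $s$. The entropy inequality
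$$s\,\mathbb E_{\mathbb P}[N\mathcal M]\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{sN\mathcal M},$$
with $s=\pm N^{-1/2}$, gives (14). ∎

## 5. Optimality of the exponent

We now show that no policy improves on the exponent of Theorem 6. The loss is already unavoidable at epoch $1$.

### 5.1 A local lower bound

An optimal threshold policy has $p_0=\alpha$ and $p_1=\alpha\,\mathbb P_\mu(S_1\le b_{1,1})\in(0,\alpha)$. We call $\mu$ *selective* if $p_0+p_1<1$, that is, if some arms are still fresh after epoch $1$. For $\alpha\le1/2$, every prior of positive variance is selective.

**Theorem 7.** *Let $\mu$ be selective, and suppose that $\mu\ge c_0\,\mathcal N(0,w)$ as measures, for some $c_0,w>0$. Let*
$$\kappa>\frac{1+w}{1+(T-1)w}.$$
*Then there are priors $\mu_N$, with $d\mu_N/d\mu\to1$ uniformly, such that for all large $N$ and every policy $\pi$,*
$$\max_{\nu\in\{\mu,\mu_N\}}\big(V^N_{\rm opt}(\nu)-V^N_\pi(\nu)\big)\ge N^{-\kappa}.$$

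For example, take $T=5$ and $\alpha=1/4$. Even if the prior density is known to be within one percent of the standard normal density, no policy can guarantee a rate better than $N^{-2/5+o(1)}$.

### 5.2 The exact exponent

**Theorem 8.** *Let $T\ge3$ and $\alpha\in(0,1)$. For all sufficiently large $B$ and sufficiently small $v>0$,*
$$\inf_\pi\ \sup_{\mu\in\mathcal P(B,v)}\big(V^N_{\rm opt}(\mu)-V^N_\pi(\mu)\big)=N^{-\frac1{T-1}+o(1)},$$
$$\inf_\pi\ \sup_{\vartheta:\ \mu_\vartheta\in\mathcal P(B,v)}\big(V^N_{\rm opt}(\vartheta)-V^N_\pi(\vartheta)\big)=N^{-\frac1{T-1}+o(1)}.$$
*The policy $\hat\pi$ attains both rates.*

*Idea of the proof.* A rapid oscillation of the prior is much less visible in one reward than in $K$ rewards. This alone gives no lower bound, because the prices could adjust and cancel its effect on the decision at epoch $1$. We therefore work backwards. We first choose a feasible policy with a different threshold at epoch $1$. We then solve a linear system for an oscillation that makes this policy nearly optimal, at almost unchanged prices.

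### 5.3 Proof of results in Section 5

Constants may now depend on $\mu$, $w$ and $\kappa$. Fix an optimal pair $(\mu,\gamma)$. An arm with $k=t$ has been active at every epoch so far. For these states we write $b_t:=b_{t,t}$ and $J_t:=J_t(t,\cdot)$.

#### 5.3.1 Oscillations with prescribed effects

For a signed measure $\rho$, define
$$G_K^\rho:=g_K^\rho-\gamma_Kf_K^\rho,\qquad G_t^\rho:=\mathcal B_t\big(\mathbf 1_{(b_{t+1},\infty)}G_{t+1}^\rho\big),\qquad \Lambda_t(\rho):=G_t^\rho(b_t)\quad(1\le t\le K),$$
$$q_0(y):=\mathbb P(S_j>b_j\text{ for }1\le j<K\mid S_K=y),\qquad \Lambda_0(\rho):=\int_{b_K}^\infty q_0f_K^\rho .$$
As we will see, $\Lambda_t$ is the first-order effect of an oscillation on $J_t$ at its zero. Similarly, $\alpha\Lambda_0$ is its effect on the last budget constraint.

Let $\rho_\omega(d\theta):=e^{i\omega\theta}\,\mathcal N(0,w)(d\theta)$ and $w_k:=w/(1+kw)$. Let $\psi_k$ be the density of $S_k$ under the prior $\mathcal N(0,w)$. The posterior for that prior is $\mathcal N(w_kx,w_k)$, so
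$$f_k^{\rho_\omega}(x)=\psi_k(x)\,e^{i\omega w_kx-w_k\omega^2/2},\qquad g_k^{\rho_\omega}=w_k(x+i\omega)f_k^{\rho_\omega},\qquad \rho_\omega(\mathbb R)=e^{-w\omega^2/2}.\tag{15}$$

**Lemma 9.** *Fix $1=\lambda_0<\dots<\lambda_K$. There is $r>0$ with the following property. For all large $\omega$ and all $y\in\mathbb R^{K+1}$, there is a real measure $\rho=\mathrm{Re}\sum_jz_j\rho_{\lambda_j\omega}$ with*
$$(\Lambda_0,\dots,\Lambda_K)(\rho)=y,\qquad |z_j|\le|y|\,\omega^re^{w_K\lambda_j^2\omega^2/2}.$$

*Proof.* Write $b=b_K$. For $1\le t<K$ we have $\Lambda_t(\rho)=\int_b^\infty q_tG_K^\rho$. Here $q_t(y)$ is the density of $S_t$ at $b_t$ given $S_K=y$, multiplied by
$$\mathbb P(S_j>b_j\text{ for }t<j<K\mid S_t=b_t,\ S_K=y).$$
Each of $q_0,\dots,q_{K-1}$ is an integral of $\phi_{K-1}(x|y)$ against a bounded density or a point mass in $x$. These functions are thus real analytic, with bounded derivatives of every order. As $y\to+\infty$,
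$$q_0(y)\to1,\qquad \log q_t(y)=-\frac{t\,y^2}{2K(K-t)}+\mathcal O(y)\quad(1\le t<K).\tag{16}$$

For $a\in\mathbb R^{K+1}$, put $q:=\sum_{1\le t<K}a_tq_t$ and $\chi:=a_0q_0+(y/K-\gamma_K)q-q'$. With $f=f_K^\rho$, formula (4) and an integration by parts give
$$a\cdot\Lambda(\rho)=a_Kf'(b)+\big[a_K(b/K-\gamma_K)-q(b)\big]f(b)+\int_b^\infty\chi f.$$
Substitute (15) and integrate by parts repeatedly. As $\omega\to\infty$ we obtain an asymptotic expansion
$$e^{w_K\omega^2/2-i\omega w_Kb}\;a\cdot\Lambda(\rho_\omega)\sim\sum_{n\ge-1}c_n(a)(i\omega)^{-n},$$
where the $c_n$ are real linear forms. Explicitly:

* $c_{-1}(a)=a_Kw_K\psi_K(b)$;
* $c_0(a)=-q(b)\psi_K(b)$ when $a_K=0$;
* $c_n(a)=(-w_K)^{-n}(\chi\psi_K)^{(n-1)}(b)$ for $n\ge1$.

Suppose that all the $c_n(a)$ vanish. Then $a_K=0$ and $q(b)=0$, and $\chi\equiv0$ by analyticity. As $y\to\infty$, (16) gives $yq\to0$. Also $q'\to0$, because $q\to0$ and $q''$ is bounded. Hence $a_0=0$. Now $q$ solves $q'=(y/K-\gamma_K)q$ with $q(b)=0$, so $q\equiv0$. The decay rates in (16) are distinct, so $a=0$.

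The map $a\mapsto(c_n(a))_n$ is therefore injective. Gaussian elimination gives a basis $a^0,\dots,a^K$ whose expansions have distinct leading orders $n_0<\dots<n_K$. Then
$$(i\omega)^{n_l}e^{w_K\lambda_j^2\omega^2/2-i\lambda_j\omega w_Kb}\;a^l\cdot\Lambda(\rho_{\lambda_j\omega})\longrightarrow c_{n_l}(a^l)\,\lambda_j^{-n_l}.$$
The limit, as a matrix in $(l,j)$, is a generalized Vandermonde matrix with rescaled rows. It is invertible by Descartes' rule of signs. For large $\omega$ we can thus solve $\sum_jz_j\Lambda(\rho_{\lambda_j\omega})=y$ with the stated bounds. Since $y$ and the functionals are real, we may take the real part. ∎

#### 5.3.2 Proof of Theorem 7

The lower limit on $\kappa$ in the statement equals $w_K/w_1<1$, so we may assume $\kappa<1$. Choose the $\lambda_j$ with $\lambda_K^2w_K/w_1<\kappa$. Define $\omega$ and $h$ by
$$e^{-w_1\omega^2}=1/N,\qquad h:=\omega^{-r-1}e^{-w_K\lambda_K^2\omega^2/2}.$$
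Then $h^2N^\kappa\to\infty$. By Theorem 4, it suffices to show that every policy has a gap of at least $ch^2$ to the LP bound for one of the two priors.

**Step 1: a second feasible policy.** Since $\mu$ is selective, $p_u>0$ for some $u>1$, possibly $u=\infty$. Move mass $h$ from $p_u$ to $p_1$. For large $N$ this leaves the support of $p$ unchanged. Let $\sigma(\beta)$ be the threshold policy with this new starting law, with the old thresholds for $k<t$, and with thresholds $\beta_t$ for $k=t$.

The activation probability at epoch $t$ does not depend on $\beta_{t+1},\dots,\beta_K$, and it is Lipschitz in $(h,\beta)$. As in (9), it decreases in $\beta_t$ at rate at least $c$ near $b_t$. Solving for $\beta_1,\dots,\beta_K$ in turn gives thresholds $\beta^*_t=b_t+\mathcal O(h)$ for which $\sigma(\beta^*)$ is feasible for $\mu$. The equation at $t=1$ reads $\alpha\,\mathbb P_\mu(b_1<S_1\le\beta_1^*)=h$. Hence
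$$\beta_1^*-b_1\ge ch.\tag{17}$$

**Step 2: the second prior.** Apply Lemma 9 with $y_0=0$ and $y_t=-J_t(\beta_t^*)=\mathcal O(h)$. Put
$$\tilde\mu=\mu_N:=\frac{\mu+\rho}{1+\rho(\mathbb R)}.$$
The choice of $h$ gives $\sum_j|z_j|=\mathcal O(1/\omega)$. Since $\mu\ge c_0\mathcal N(0,w)$, the measure $\tilde\mu$ is a prior and $d\tilde\mu/d\mu\to1$ uniformly. Tildes denote quantities attached to $\tilde\mu$.

We have $w>w_1>\dots>w_K$. So (15) and the bounds on the $z_j$ give three estimates.

* The functions $f_K^\rho$ and $g_K^\rho$ have norms and Lipschitz constants at most $\delta:=C\omega^{r+2}h$. Note that $\delta^2=o(h)$.
* Both $|\rho(\mathbb R)|$ and $d_-(\mu,\tilde\mu)$ are at most $C\delta e^{-(w_{K-1}-w_K)\omega^2/2}=o(h)$.
* $|\tilde f_1/f_1-1|\le Ce^{-w_1\omega^2/2}\sum_j|z_j|=o(N^{-1/2})$.

**Step 3: the indices of $\tilde\mu$.** By Lemma 1(b), there are prices $\tilde\gamma$ that leave all the fresh indices unchanged, with $\tilde\gamma_t-\gamma_t=o(h)$ for $t\ge1$. We do not need them to be optimal. By Lemma 1(a), the functions $J_t(k,\cdot)$ and $f_kH_t(k,\cdot)$ with $k<t$ change by $o(h)$ in norm.

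For $k=t\ge1$ we claim that
$$\|\tilde J_t-J_t-G_t^\rho\|=o(h).\tag{18}$$
This is clear for $t=K$. For $t<K$, (1) and (5) give
$$J_t=\Big[g_t-\gamma_tf_t+\mathcal B_t\big(f_{t+1}H_{t+2}(t+1,\cdot)\big)-f_tH_{t+1}(t,\cdot)\Big]+\mathcal B_tJ_{t+1}^+,$$
and the bracket changes by $o(h)$. Assume (18) at $t+1$. Then $|\tilde J_{t+1}-J_{t+1}|\le C\delta$. By Lemma 2(a) and (b), these two functions have the same sign except within $C\delta$ of $b_{t+1}$. Therefore
$$\big\|\tilde J_{t+1}^+-J_{t+1}^+-\mathbf 1_{(b_{t+1},\infty)}G_{t+1}^\rho\big\|_1\le C\delta^2+o(h)=o(h).$$
Applying $\mathcal B_t$ proves (18) at $t$.

The function $G_t^\rho$ is $C\delta$-Lipschitz and equals $-J_t(\beta_t^*)$ at $b_t$. So, uniformly for $x=b_t+\mathcal O(h)$,
$$\tilde J_t(x)=J_t(x)-J_t(\beta_t^*)+o(h).\tag{19}$$
Near $b_t$, the difference quotients of $J_t$ lie in $[c,C]$. Hence the nondecreasing function $\tilde I_t(t,\cdot)$ changes sign within $o(h)$ of $\beta_t^*$. Let $U$ be the middle third of $[b_1,\beta_1^*]$. By (17) and (19),
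$$I_1(1,x)\ge ch\quad\text{and}\quad\tilde I_1(1,x)\le-ch\qquad\text{for }x\in U.\tag{20}$$

**Step 4: the prices $\tilde\gamma$ are nearly optimal.** Run $\sigma(\beta^*)$ under $\tilde\mu$. Its actions before epoch $K$, and its action at epoch $K$ when $k<K$, depend on at most $K-1$ rewards. The corresponding probabilities change by at most $d_-=o(h)$.

The remaining activation occurs when the arm starts at epoch $0$ and $S_j>\beta_j^*$ for all $j\le K$. Its probability changes by $\alpha\Lambda_0(\rho)+\mathcal O(h\delta)+o(h)$, where the term $\mathcal O(h\delta)$ comes from replacing $\beta^*$ by $b$. This is $o(h)$, because $\Lambda_0(\rho)=0$.

Solving again as in Step 1, we find $\tilde\beta=\beta^*+o(h)$ such that $\sigma(\tilde\beta)$ is exactly feasible for $\tilde\mu$. Measure its loss with $(\tilde\mu,\tilde\gamma)$. There is none in the fresh state, since the fresh indices and the support of $p$ are unchanged. In the other states, Step 3 shows that a loss occurs only on intervals of length $o(h)$, where it is $o(h)$.

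By (3), $V_{\rm rel}(\tilde\mu)\ge D_{\tilde\mu}(\tilde\gamma)-o(h^2)$. So, uniformly over all policies $\pi$,
$$V_{\rm rel}(\mu)-V^N_\pi(\mu)=\mathbb E_\mu\mathcal L,\qquad V_{\rm rel}(\tilde\mu)-V^N_\pi(\tilde\mu)\ge\mathbb E_{\tilde\mu}\tilde{\mathcal L}-o(h^2).\tag{21}$$

**Step 5: the two priors look alike at epoch 1.** At that epoch a policy has seen $\alpha N$ independent draws from $f_1$ or $\tilde f_1$. By Step 2, $\chi^2(\tilde f_1\|f_1)=o(1/N)$. The laws of these observations, together with the decision at epoch $1$, are therefore at total variation distance $o(1)$.

Since $Nh\to\infty$, at least $cNh$ of the draws fall in $U$ with probability $1-o(1)$. Let $E$ be the event that this happens and at least half of these arms are passive at epoch $1$. Let $\tilde E$ be the event that it happens and at least half are active. Then $\mathbb P_\mu(E)+\mathbb P_{\tilde\mu}(\tilde E)\ge1-o(1)$.

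By (20), $\mathcal L\ge ch^2$ on $E$ and $\tilde{\mathcal L}\ge ch^2$ on $\tilde E$. The two gaps in (21) thus add up to at least $ch^2$. ∎

#### 5.3.3 Proof of Theorem 8

The upper bounds are Theorem 6. For the lower bounds, let $\mu_0$ have density proportional to $e^{-|\theta|^{3/2}}$. Fix $0<\varepsilon<1-\alpha$, and let $\mu$ be the mixture of $\mu_0$, with weight $1-\varepsilon$, and of a point mass at $-M$.

This prior is selective for large $M$. Indeed, a policy that activates the arm at least once with probability one has value at most $-\varepsilon M+\mathcal O(1)$. Compare it with the policy that keeps an arm until it pays less than $-M/2$, and replaces the dropped arms by fresh ones. As $M\to\infty$, its starting probabilities tend to $\alpha\varepsilon^t$, whose sum is below $\alpha/(1-\varepsilon)<1$. It is therefore feasible, and its value is at least $-\varepsilon M\big(\frac\alpha{1-\varepsilon}+o(1)\big)$, which is larger.

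Fix such an $M$, and let $B\ge2\int e^{|\theta|}d\mu$ and $v\le\mathrm{Var}(\mu)/2$. The prior $\mu$ dominates a multiple of $\mathcal N(0,w)$ for every $w$. Letting $w$ be arbitrarily large in Theorem 7 gives the Bayesian lower bound.

For the frequentist bound, draw $\vartheta$ i.i.d. from $\nu\in\{\mu,\mu_N\}$. Then
$$V^N_{\rm opt}(\nu)-V^N_\pi(\nu)\le\mathbb E\big[V^N_{\rm opt}(\vartheta)-V^N_\pi(\vartheta)\big].$$
A fourth moment bound shows that $\mu_\vartheta\notin\mathcal P(B,v)$ with probability $\mathcal O(N^{-2})$. By the Cauchy–Schwarz inequality, this event contributes $\mathcal O(1/N)$ to the right side. The Bayesian lower bound therefore carries over. ∎

## 6. General signals

### 6.1 A necessary and sufficient condition

Now let $\theta$ lie in a compact metric space. An activation reveals a real signal of law $\Phi_\theta$, where $\theta\mapsto\Phi_\theta$ is injective and continuous in total variation. The reward of an arm at each epoch is a bounded measurable function of $\theta$ and of the arm's history. We assume that it is continuous in $\theta$, uniformly in the history. Applicant screening is of this form.

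We call a sequence of policies *universal* if $V^N_\pi(\mu)\to V_{\rm rel}(\mu)$ for every prior $\mu$.

**Theorem 10.** *A universal policy exists for every choice of horizon, budget and rewards if and only if the map $\mu\mapsto\int\Phi_\theta\,\mu(d\theta)$ is injective.*

Gaussian and Poisson signals satisfy this condition. Signals with finitely many values violate it whenever $\theta$ ranges over an infinite set.

*Proof. Sufficiency.* Given $\theta$, the value and activation probabilities of a single-arm policy $\sigma$ are continuous in $\theta$, uniformly in $\sigma$. They therefore converge uniformly in $\sigma$ when the prior converges weakly. A policy whose activation probabilities are within $\varepsilon$ of $\alpha$ can be made feasible by mixing it, with weight $\mathcal O(\varepsilon)$, with a policy that ignores the signals. So $V_{\rm rel}$ is weakly continuous.

Activate $\alpha N$ random arms at epoch $0$, and set aside $\lfloor\sqrt{\alpha N}\rfloor$ of them. From a countable dense set of priors, choose $\nu$ whose one-signal distribution function fits their signals within $1/N$ of the best fit in supremum norm. By the Glivenko–Cantelli theorem, compactness and injectivity, $\nu\to\mu$ weakly in probability.

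Let $\sigma$ be feasible and $1/N$-optimal for $\nu$. Let every other arm continue with $\sigma$, conditioned on its first action. Given $\nu$ and the first actions, these ideal trajectories are independent. In probability, they use a fraction $\alpha+o(1)$ of the arms at each epoch and earn $V_{\rm rel}(\mu)-o(1)$ per arm.

In the real system, override as few actions as are needed to meet the budget. Arms that were set aside or already overridden are passive by default. The fraction $e_t$ of such arms satisfies $e_{t+1}\le2e_t+o(1)$, so it is $o(1)$. Since the rewards are bounded, the policy is universal.

*Necessity.* Let $\mu\ne\nu$ have the same one-signal law. Products of the functions $\theta\mapsto\Phi_\theta(U)$ span an algebra that separates points. By the Stone–Weierstrass theorem, some event $E$ on $k$ signals has probability $a+\Delta$ under $\mu$ and $a-\Delta$ under $\nu$, with $\Delta>0$.

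Take $T=k+1$ and $\alpha=1/2$. Only arms that are passive at epoch $0$ and active at epoch $1$ receive a reward, and it is paid at the end. It equals $\mathbf 1_E-a$ if the arm is active at all the epochs $1,\dots,k$, and $-1$ otherwise.

Under any policy, the expected fraction $y$ of such arms is the same for both priors. The value is at most $\Delta y$ under $\mu$, and at most $-\Delta y$ under $\nu$. The values $\Delta/2$ and $0$ are achievable when the prior is known. So the two gaps add up to at least $\Delta/2$. ∎

### 6.2 The Bernoulli bandit

The obstruction does not require artificial rewards.

**Example 11.** Let the rewards be Bernoulli$(\theta)$, with $T=3$ and $\alpha\le1/2$. Let $\mu_0$ be uniform on $[0,1]$, and let $\mu_\pm$ have densities $1\pm(20\theta^3-30\theta^2+12\theta-1)$. The three priors share their first two moments, and the third moment of $\mu_\pm$ is $1/4\pm1/140$.

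The history up to the last decision thus has the same law under all three priors. The conditional mean of each last reward is affine in the third moment. Hence every policy satisfies
$$V^N_\pi(\mu_+)+V^N_\pi(\mu_-)=2V^N_\pi(\mu_0)\le2V_{\rm rel}(\mu_0).$$

Under $\mu_0$, take $\gamma_2=1/2$ and $\gamma_1=7/12$, and choose $\gamma_0$ so that $I_0(\varnothing)=0$. At epoch $1$, the indices of a success, a fresh arm and a failure are $1/12$, $0$ and $-1/4$. Activate the successes and a mass $\alpha/2$ of fresh arms.

At epoch $2$, activate all arms with posterior mean above $1/2$, which have mass $7\alpha/12$. The rest of the budget can be filled in two ways: with fresh arms only, or with all the arms that had a success and then a failure, followed by fresh arms. Both policies are feasible and have zero loss, so both are optimal for $\mu_0$.

Both remain feasible for $\mu_\pm$. The first gains $\alpha/140$ under $\mu_+$, and the value of the second does not change. Thus $V_{\rm rel}(\mu_+)+V_{\rm rel}(\mu_-)\ge2V_{\rm rel}(\mu_0)+\alpha/140$. For every $N$, every policy is at least $\alpha/280$ below the LP bound for one of $\mu_\pm$. With a known prior, that bound is reached in the limit [7]. ∎

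## 7. Conclusion and future direction

For Gaussian bandits with many arms, the LP bound can be attained without knowing the prior, and even without assuming that the means are random. Over priors with exponential tails the cost is $N^{-1/(T-1)+o(1)}$. It comes from extrapolating one observation per arm to $T-1$ observations, so later updates cannot improve the exponent.

Three questions remain open. Our horizon is fixed and our constants come from compactness, so the regime where $T$ grows with $N$ is not covered. For priors with Gaussian tails, Theorems 6 and 7 bound the exponent without determining it. For applicant screening with Gaussian signals and bounded qualities, Theorem 10 gives convergence but no rate, because the monotonicity argument of Lemma 2 does not apply.

## References

[1] K. Adusumilli, J. Gu, J. Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

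[2] D. A. Berry, B. Fristedt (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall.

[3] D. B. Brown, J. E. Smith (2020). Index policies and performance bounds for dynamic selection problems. *Management Science* 66.

[4] R. J. Carroll, P. Hall (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83.

[5] D. Coey, K. Hung (2022). Empirical Bayes selection for value maximization. arXiv:2210.03905.

[6] J. Fan (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

[7] N. Gast, B. Gaujal, C. Yan (2021). LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067. Journal version in *Math. Oper. Res.*

[8] Y. Han, J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

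[9] W. Hu, P. Frazier (2017). An asymptotically optimal index policy for finite-horizon restless bandits. arXiv:1707.00205.

[10] W. Jiang, C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

[11] Y. Polyanskiy, Y. Wu (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[12] H. Robbins (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symposium.*

[13] H. Robbins (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium.*

[14] G. R. Shorack, J. A. Wellner (1986). *Empirical Processes with Applications to Statistics.* Wiley.

[15] M. Simchowitz et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS.*

[16] J. Tang, Y. Polyanskiy (2023). Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory* 69.

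[17] T. Wu et al. (2026). Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.

[18] C. Yan, W. Wang, L. Ying (2024). Achieving $\tilde{\mathcal O}(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[19] X. Zhang, P. I. Frazier (2021). Restless bandits with many arms: beating the central limit theorem. arXiv:2107.11911.
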